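# The Optimal Time–Space Tradeoff for Sketching Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse binary vectors are often replaced by short sketches from which their similarity can be estimated. Pratap, Bera and Revanuru introduced such a sketch, BinSketch, and asked how large a sketch must be if similarities are to be recovered both accurately and efficiently. We answer this question with efficiency measured by the number of $w$-bit memory words read. For sparsity $\psi$ and inner-product error $\Delta\le\sqrt\psi$, a compactly stored BinSketch has about $\psi L$ bits, where $L=\log_2(2\psi/\Delta^2)$. We prove that with sketches $r$ times larger, for $r$ up to $2^{w/\log w}$, the optimal number of reads is $\Theta(1+\psi/(\log r+w/L))$. For long words we determine the tradeoff curve exactly, including its leading constant. The lower bounds hold for every sketch and every adaptive bounded-error estimator. They follow from a sharp asymmetric communication bound for intersection size. The results extend to Hamming distance, Jaccard similarity, cosine similarity and categorical data.

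## I. Introduction

Documents, market baskets and graph neighbourhoods are commonly stored as binary vectors with a huge dimension $d$ and at most $\psi$ ones. Ranking, clustering and deduplication compare such vectors many times. A sketch is built once per vector and should make both storage and comparison cheaper.

Pratap, Bera and Revanuru [1] showed that a single sketch, BinSketch, supports four similarity measures with a length independent of $d$. They closed by asking for a lower bound on the size of sketches that allow efficient and accurate estimation. A bound on size alone settles only part of this question, because an estimator need not read a whole sketch. Two parties who interact can find the intersection of their sets with $O(\psi)$ bits [9], while a sketch for the exact intersection size needs $\Omega(\psi\log\psi)$ bits [4]. A larger sketch, read adaptively, can imitate such an interaction. We determine how much larger it must be.

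### A. Our Contribution

A *scheme* maps each vector separately to $S$ words of $w$ bits. Its estimator reads at most $T$ words from each of two sketches. It must estimate the inner product with error less than $\Delta$, with probability at least $2/3$. Our schemes output integers, so they are exact when $\Delta=1$.

Logarithms are to base 2. Throughout, $1\le\Delta\le\sqrt\psi$, $w\ge\log 4\psi$ and $d\ge C_0\psi^2/\Delta^2$, where $C_0$ is an absolute constant. Put
$$L=\log\frac{2\psi}{\Delta^2},\qquad r=\frac{Sw}{\psi L}.$$
The baseline is to store a BinSketch in $\psi(L+12)$ bits and read all of it (Section II). Thus $r$ measures size relative to the baseline.

**Theorem 1 (Order of the tradeoff).** *For $13\le r\le 2^{w/\log w}$, the least possible $T$ is*
$$\Theta\Big(1+\frac{\psi}{\log r+w/L}\Big).$$
*The lower bound holds for all $r\ge13$.*

So beating the baseline by more than a constant factor requires sketches larger by a factor $2^{\Omega(\psi/T)}$. For example, with $w=\Theta(\log\psi)$ and linear space, the exact inner product takes $\Omega(\psi)$ reads, even when errors are allowed with probability $1/3$.

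For long words, such as disk blocks, we find the tradeoff exactly. For $0<\beta\le1$ let
$$\alpha(\beta)=1+\beta+\beta\log\beta-(1+\beta)\log(1+\beta).$$
Since $\alpha'(\beta)=\log\frac{2\beta}{1+\beta}$, this function decreases strictly from $1$ to $0$.

**Theorem 2 (Exact tradeoff).** *Let the parameters vary so that $L\to\infty$, $w/\log\psi\to\infty$, $w=o(\psi L)$, $r\ge13$ and $(L/w)\log r\to\lambda\in[0,\infty)$. Then the least possible $T$ is*
$$(\beta+o(1))\,\frac{\psi L}{w},$$
*where $\beta\in(0,1]$ is the unique solution of $\alpha(\beta)=\lambda\beta$.*

In particular, reading all of BinSketch is optimal up to a factor $1+o(1)$ whenever $r=2^{o(w/L)}$. Reading half as much needs $\lambda\approx0.245$, and reading a tenth as much needs $\lambda\approx6.17$.

Both lower bounds hold even if the estimator knows one of the two vectors in full. The same argument gives the following.

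**Theorem 3 (Asymmetric communication).** *For all $\beta\in(0,1)$ and $\varepsilon>0$ there is a constant $C$ with the following property. Alice and Bob hold $\psi$-sparse vectors and run a public-coin protocol with any number of rounds. Alice sends at most $A$ bits and Bob at most $B$ bits. Bob then estimates the inner product with error less than $\Delta$, with probability at least $2/3$. Then*
$$B\ge(\alpha(\beta)-\varepsilon)\psi\qquad\text{or}\qquad A\ge\beta\psi(L-C).\tag{1}$$

Informally, Bob can spend bits to tell Alice that some of her elements are not shared. Alice must spend about $L$ bits on each unshared element that he does not rule out.

**Extension for categorical data.** Our hard instances are one-hot encodings of $\psi$ categorical features with $O(\psi/\Delta^2)$ values each. The theorems therefore also hold for counting the features in which two categorical records differ.

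### B. Related work

Lower bounds on sketch size alone are known for estimating intersections [3] and for disjointness [4]. For $\Delta>\sqrt\psi$, sketches of $O(\psi^2/\Delta^2)$ bits suffice [2], and the Gap-Hamming bound [5] shows that $\Omega(\psi^2/\Delta^2)$ bits must be read. That range therefore has no tradeoff beyond constant factors.

Bille, Pagh and Pagh [6] and Eppstein et al. [7] use word-level parallelism to intersect separately preprocessed sets. Their running times include a term linear in the size of the intersection. The lower bound in [6] has a similar term, but that term comes from zero-error equality testing and does not apply to estimators that may err. For those estimators, the best previous bound we know is $\Omega(\psi/w)$, from [8] or [5]. Since $O(\psi)$ bits of interaction suffice [9], counting total communication cannot improve it. The stronger bounds in [10], [11] restrict the number of rounds.

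**Table I.** Exact inner product. Additive constants are omitted, and the second row assumes $w\ge\log d$.

| Result | Size in bits | Words read |
|---|---|---|
| Sorted list | $O(\psi\log d)$ | $O(\psi\log d/w)$ |
| Packed intersection [7] | $O(\psi w)$ | $O(\psi\log w/w+\mathrm{IP})$, expected |
| Compactly stored BinSketch | $O(\psi\log\psi)$ | $O(\psi\log\psi/w)$ |
| Previous lower bound [8] | any | $\Omega(\psi/w)$ |
| Theorem 1 | $r\psi\log2\psi$ | $\Theta(\psi/(\log r+w/\log\psi))$ |

*Connection with earlier techniques.* The passage from data structures to asymmetric communication is due to Miltersen et al. [12]. Charging for the set of cells read, rather than their sequence, is also known [13], [14].

We condition on a prefix of one input and a suffix of the other, as in direct-sum arguments [15]. Our martingale is related to the decompositions of advantage and variance used in XOR and gap-majority lemmas [16]–[20]. Those lemmas concern total information or communication. Here we must separate the two directions and lose no constant factor.

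The upper bounds use asymmetric covering codes [23] and the syndrome subtraction of Körner and Marton [24].

### C. Applicability of our results

*Compression time against comparison time.* Suppose an encoder writes at most $T_0$ words into a blank memory with $w$-bit addresses. Perfect hashing [25] stores these words in $O(T_0)$ space and slows each read by a constant factor. Theorem 1 then gives
$$T=\Omega\Big(\frac{\psi}{\log(2+T_0/\psi)+w/L}\Big).$$
So no sketch built in time $O(\psi)$ beats the baseline by more than a constant factor.

*Ranking.* When a query is compared with a stored sketch, keeping the query uncompressed does not improve either tradeoff. Our bounds do not cover indexes that encode a whole dataset jointly.

## II. Background

| Notation | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lvert a\rvert$ | number of ones in $a$ |
| $\mathrm{IP},\mathrm{Ham},\mathrm{JS},\mathrm{Cos}$ | inner product, Hamming distance, Jaccard and cosine similarity |
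| $a_s$, $N$ | the BinSketch of $a$, and its dimension |
| $x_{<j}$, $x_{>j}$ | coordinates of $x$ before and after $j$ |

We identify a binary vector with its set of ones.

*Cell-probe model.* The encoder and estimator share a random seed, which is free to access. The estimator chooses its reads adaptively, and only reads are charged. The success probability is over the seed, for each fixed pair of inputs. We take $1\le T\le S$.

**Definition 4 (BinSketch [1]).** For a uniformly random map $\pi:[d]\to[N]$, the sketch $a_s\in\{0,1\}^N$ is the indicator vector of $\pi(a)$.

The next lemma is the classical analysis of linear counting [21]. Up to rounding, its estimator is Algorithm 1 of [1]. Appendix A gives a proof.

**Lemma 5.** *Let $N\ge4\psi$. From $|a_s|$, $|b_s|$ and $\mathrm{IP}(a_s,b_s)$ one can compute an integer estimate of $\mathrm{IP}(a,b)$ with mean square error at most $576\psi^2/N$.*

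*The baseline.* Take $N=\lceil2000\psi^2/\Delta^2\rceil$. The error is then less than $\Delta$ with probability at least $2/3$. There are at most $(eN/\psi)^\psi\le2^{\psi(L+12)}$ possible sketches, and we store the index of $a_s$ among them, in the spirit of compressed Bloom filters [22]. This fits when $r\ge13$ and gives
$$T\le\lceil\psi(L+12)/w\rceil.\tag{2}$$

*Asymmetric covering codes [23].* Appendix B proves the following standard bound.

**Lemma 6.** *Fix $\gamma\in(0,1)$. There is a family $\mathcal I$ of at most $2^{\alpha(\gamma)n+o(n)}$ subsets of $[n]$ such that every $J\subseteq[n]$ is contained in some $I\in\mathcal I$ with $|I\setminus J|\le\gamma n$.*

## III. Analysis

### A. Inner-product similarity: lower bounds

Let $K=\lceil100\psi/\Delta^2\rceil$. We identify $x\in[K]^\psi$ with its one-hot encoding, so $\mathrm{IP}(x,y)$ is the number of $j$ with $x_j=y_j$. Fix $\beta\in(0,1)$ and put
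$$\rho=\frac{1-\beta}2,\qquad\tau=\frac{1+\beta}2.$$
Then $\rho+\tau=1$ and $\rho+\beta=\tau$.

Draw $X$ uniformly from $[K]^\psi$. Independently, draw independent bits $z_1,\dots,z_\psi$ with $\Pr[z_j=1]=\rho$. Set $Y_j=X_j$ if $z_j=1$, and otherwise let $Y_j$ be a fresh uniform symbol. Write $Z=\sum_jz_j$. This distribution is symmetric in $X$ and $Y$.

A *rectangle* is a product set $\mathcal X\times\mathcal Y\subseteq[K]^\psi\times[K]^\psi$. Rows are indexed by $x$ and columns by $y$.

**Lemma 7.** *For every $\varepsilon>0$ there is $C=C(\beta,\varepsilon)$ with the following property. Partition $[K]^\psi\times[K]^\psi$ into rectangles $R$ with real labels $g(R)$, and let $\mathbf R$ be the rectangle containing $(X,Y)$. Suppose that:*

- *each row meets at most $2^B$ rectangles;*
- *each column meets at most $2^A$ rectangles;*
- *$|g(\mathbf R)-\mathrm{IP}(X,Y)|\le2\Delta$ with probability at least $2/3$.*

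*Then (1) holds.*

We first fix the constants. Since $\alpha(\beta)=-\log\tau+\beta\log(\beta/\tau)$, we can choose $\eta\in(0,\frac12)$ so small that
$$-\log\tau+(\beta+32\eta)\log\frac\beta\tau+32\eta\log\eta+\log(1-\eta)\ \ge\ \alpha(\beta)-\frac\varepsilon2.\tag{3}$$
Put
$$\theta=\frac1{10\Delta},\qquad\kappa=\frac{1024}{\eta^3\theta^2\psi}=C_\eta2^{-L},\qquad C_\eta=\frac{204800}{\eta^3},$$
and let $C=\max\{\log C_\eta+7/\beta,\ \log(24/\varepsilon)\}$. If $L\le C$, then (1) is trivial. So assume $L>C$, which gives $\kappa<1$ and $\psi>12/\varepsilon$.

The following definitions apply to any rectangle $R=\mathcal X\times\mathcal Y$, any index $j$ and any pair $(x,y)$, **whether or not the pair lies in $R$**. Generate fresh pairs $(Y'_k,z'_k)$, $k>j$, from $x_{>j}$ by the rule above. For $v\in[K]$, let $E_v$ be the event $(y_{<j},v,Y'_{>j})\in\mathcal Y$. Define
$$q_j(v)=\Pr[E_v],\qquad\phi_j(v)=\mathbb E\big[e^{\mathrm i\theta\sum_{k>j}z'_k}\,\big|\,E_v\big],$$
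with $\phi_j(v)=0$ when $q_j(v)=0$. Let $\bar q_j=\frac1K\sum_vq_j(v)$, and put
$$\nu_j(v)=\frac{q_j(v)}{K\bar q_j},\qquad p_j=\frac{\rho\,q_j(x_j)}{\rho\,q_j(x_j)+\tau\bar q_j}.$$
Let $\bar\phi_j=\mathbb E_{\nu_j}\phi_j$ and $\sigma_j^2=\mathbb E_{\nu_j}|\phi_j-\bar\phi_j|^2$. If $\sigma_j^2\le1/(\eta^2\psi)$, define the *list*
$$\Lambda_j=\big\{v:\ \nu_j(v)\ge\eta/K,\ \ |\phi_j(v)-\bar\phi_j|\ge\theta/32\big\}.$$
Otherwise let $\Lambda_j=\emptyset$. If $\bar q_j=0$, set $p_j=0$ and $\Lambda_j=\emptyset$. Call $j$ *low* if $p_j<\eta$.

**Observation 8.** *Whether $j$ is low depends only on $(R,x,y_{<j})$. The list $\Lambda_j$ depends only on $(R,x_{>j},y_{<j})$, and $|\Lambda_j|\le\kappa K$.*

The size bound follows from $|\Lambda_j|\cdot\frac\eta K\cdot\frac{\theta^2}{1024}\le\sigma_j^2$.

The next lemma is the only place where accuracy is used. It shows that almost every unshared symbol either has a low index or lies in its short list.

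**Lemma 9.** *Evaluate the definitions at $(\mathbf R,X,Y)$. With probability at least $1/16$, all but at most $32\eta\psi$ indices $j$ satisfy both of the following:*

1. *if $j$ is low, then $z_j=0$;*
2. *if $j$ is not low and $z_j=0$, then $X_j\in\Lambda_j$.*

*Proof.* Let $\mathcal F_j$ be generated by $\mathbf R$, $X$ and $(Y_k,z_k)_{k\le j}$. Consider the martingale
$$M_j=\mathbb E[e^{\mathrm i\theta Z}\mid\mathcal F_j],\qquad0\le j\le\psi,$$
which satisfies $|M_j|\le1$.

**Step 1: the martingale often stays away from zero.** Given $z$, the count $\mathrm{IP}(X,Y)-Z$ is binomial with parameters $\psi-Z$ and $1/K$. Hence
$$\mathrm{IP}(X,Y)=Z+\frac{\psi-Z}K+\xi,\qquad\mathbb E\xi^2\le\frac\psi K\le\frac{\Delta^2}{100}.$$
Put $\hat Z=(g(\mathbf R)-\psi/K)/(1-1/K)$. Since $K\ge100$, with probability at least $2/3-0.01>0.65$ we have $|\hat Z-Z|\le3\Delta/0.99$. On that event, $\cos(\theta(Z-\hat Z))\ge0.95$. As $\hat Z$ is $\mathcal F_0$-measurable,
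$$\mathbb E|M_0|\ge\mathbb E\cos(\theta(Z-\hat Z))\ge0.65\cdot0.95-0.35>\tfrac14.$$

Stop the submartingale $|M_j|$ when it first falls below $1/8$, or at time $\psi$. Optional stopping gives $\frac14\le\frac18+\Pr[\min_j|M_j|\ge\frac18]$. Therefore
$$\Pr\big[\min_j|M_j|\ge\tfrac18\big]\ge\tfrac18.\tag{4}$$

**Step 2: the increments.** Given $X=x\in\mathcal X$, the event $\mathbf R=\mathcal X\times\mathcal Y$ is the event $Y\in\mathcal Y$. Thus, for $j\ge1$,
$$M_j=e^{\mathrm i\theta(z_1+\dots+z_j)}\phi_j(Y_j).$$
By Bayes' rule, given $\mathcal F_{j-1}$, we have $z_j=1$ and $Y_j=X_j$ with probability $p_j$. Otherwise $z_j=0$ and $Y_j$ has law $\nu_j$.

Write $D_j=|e^{\mathrm i\theta}\phi_j(X_j)-\bar\phi_j|$. The mean and variance of this mixture give
$$|M_{j-1}|\le|\phi_j(X_j)|+D_j,\tag{5}$$
$$V_j:=\mathbb E\big[|M_j-M_{j-1}|^2\mid\mathcal F_{j-1}\big]=p_j(1-p_j)D_j^2+(1-p_j)\sigma_j^2.\tag{6}$$
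Martingale increments are orthogonal, so $\mathbb E\sum_jV_j\le1$.

**Step 3: few indices are exceptional.** Call $j$ *exceptional* in any of these cases:

- $p_j<\eta$ and $z_j=1$;
- $p_j>1-\eta$ and $z_j=0$;
- $V_j>1/(\eta\psi)$.

Given $\mathcal F_{j-1}$, the first two cases together have probability at most $\eta$. The expected number of indices in the third case is at most $\eta\psi$. By Markov's inequality and (4), with probability at least $\frac18-\frac1{16}$ there are at most $32\eta\psi$ exceptional indices and $\min_j|M_j|\ge\frac18$.

**Step 4: the remaining indices.** On this event, let $j$ be non-exceptional. Property 1 is immediate. For property 2, suppose that $j$ is not low and $z_j=0$. Then $\eta\le p_j\le1-\eta$. From (6) and $\kappa<1$,
$$\sigma_j^2\le\frac1{\eta^2\psi},\qquad D_j\le\frac1{\sqrt{\eta^3\psi}}\le\frac\theta{32}.$$
By (5), $|\phi_j(X_j)|\ge\frac18-\frac\theta{32}\ge0.1$. Consequently
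$$|\phi_j(X_j)-\bar\phi_j|\ge|e^{\mathrm i\theta}-1|\,|\phi_j(X_j)|-D_j\ge0.09\,\theta-\frac\theta{32}\ge\frac\theta{32}.$$
Finally, $p_j\ge\eta$ and $\rho\le\tau$ imply $q_j(X_j)\ge\eta\bar q_j$, that is, $\nu_j(X_j)\ge\eta/K$. Hence $X_j\in\Lambda_j$. ∎

*Proof of Lemma 7.* Suppose that both inequalities in (1) fail. For each rectangle $R$, evaluate the definitions at $(R,X,Y)$, and let $H_R$ count the indices with $z_j=0$ and $X_j\in\Lambda_j$.

**Columns.** Condition only on $Y=y$, and fix a rectangle $R$ meeting column $y$. Reveal the pairs $(X_j,z_j)$ in the order $j=\psi,\dots,1$. By Observation 8, $\Lambda_j$ is known before step $j$. Given the past and $z_j=0$, the symbol $X_j$ is uniform. So each step contributes to $H_R$ with conditional probability at most $\kappa$, and
$$\Pr[H_R\ge\beta\psi\mid Y=y]\le2^\psi\kappa^{\beta\psi}.$$
A union bound over the rectangles meeting the column, together with the choice of $C$, gives
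$$\Pr[H_{\mathbf R}\ge\beta\psi]\le2^{A+\psi}\kappa^{\beta\psi}\le2^{-6\psi}\le\tfrac1{64}.\tag{7}$$

**Rows.** Condition only on $X=x$, and fix a rectangle $R$ meeting row $x$. Reveal the pairs $(Y_j,z_j)$ in the order $j=1,\dots,\psi$. Let $W_R$ be the product over $j$ of the following factors.

| | $z_j=1$ | $z_j=0$ |
|---|---|---|
| $j$ low | $\eta/\rho$ | $(1-\eta)/\tau$ |
| $j$ not low | $1/\tau$ | $\beta/\tau^2$ |

Whether $j$ is low is known before step $j$, and $z_j$ is a fresh bit with mean $\rho$. Since $\rho+\beta=\tau$, each factor has conditional mean 1. Thus $\mathbb E[W_R\mid X=x]=1$. Markov's inequality and a union bound over the rectangles meeting the row give
$$\Pr\big[W_{\mathbf R}\ge2^{(\alpha(\beta)-\varepsilon/2)\psi}\big]\le2^{-\varepsilon\psi/2}\le\tfrac1{64}.\tag{8}$$

**Conclusion.** Suppose that the event of Lemma 9 occurs and $H_{\mathbf R}<\beta\psi$. Then at most $32\eta\psi$ indices are low with $z_j=1$. Also, at most $(\beta+32\eta)\psi$ indices are not low and have $z_j=0$. Using $\rho\le\tau$, $\beta\le\tau$ and (3),
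$$W_{\mathbf R}\ge\tau^{-\psi}(1-\eta)^\psi\,\eta^{32\eta\psi}\,(\beta/\tau)^{(\beta+32\eta)\psi}\ge2^{(\alpha(\beta)-\varepsilon/2)\psi}.$$
By (7) and (8), the event of Lemma 9 therefore has probability at most $1/32$. This is a contradiction. ∎

*Proof of Theorem 3.* Fix the coins so that the protocol succeeds on $(X,Y)$ with probability at least $2/3$. Round Bob's output to the nearest element of $\{0,\dots,\psi\}$ and append it to the transcript. On success, the error is at most $2\Delta$.

The transcripts partition the inputs into rectangles. Each row meets at most $(\psi+1)2^B$ of them, and each column at most $2^A$. Apply Lemma 7 with $\varepsilon/2$, and enlarge $C$ so that $L>C$ implies $\log(\psi+1)\le\varepsilon\psi/2$. ∎

**Corollary 10.** *With $C$ as in Theorem 3, every scheme that works on $[K]^\psi$ satisfies*
$$T\log\frac{eS}T\ge(\alpha(\beta)-\varepsilon)\psi\qquad\text{or}\qquad Tw\ge\beta\psi(L-C).$$

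*Proof.* Fix the seed and round the output as above. Give $y$ to the estimator, and make it read exactly $T$ distinct words of the sketch of $x$. Classify input pairs by the set $Q$ of addresses read, their contents and the output.

Each class is a rectangle. The condition on $x$ is that its sketch has the given contents on $Q$. The condition on $y$ is that the estimator, answered according to these contents, reads exactly $Q$ and produces the given output.

A row meets at most $(\psi+1)\binom ST\le(\psi+1)(eS/T)^T$ classes. A column meets at most $2^{Tw}$ classes, since the sequence of words read determines the class. Conclude as in Theorem 3. ∎

*Lower bound in Theorem 1.* Since $T\ge1$, we may assume that $\psi$ exceeds any fixed constant. Apply Corollary 10 with $\beta=\frac12$ and $\varepsilon=0.02$, and call its constant $C_1$. Note that $\alpha(\frac12)>0.12$. If $L\ge2C_1$, we obtain, for an absolute constant $c>0$,
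$$T\log(eS/T)\ge c\psi\qquad\text{or}\qquad Tw\ge c\psi L.\tag{9}$$

If $L<2C_1$, put $m=\lceil4^{C_1}\rceil$, $\psi'=\lfloor\psi/m\rfloor$ and $\Delta'=\Delta/m$. For large $\psi$ we have $\Delta'\ge1$ and $\log(2\psi'/\Delta'^2)\ge\log m\ge2C_1$. Take a hard instance for $(\psi',\Delta')$, repeat each feature $m$ times, and pad it to $\psi$ features on which the added values always differ. The result has dimension $O(\psi^2/\Delta^2)$. Running the scheme and dividing its output by $m$ solves the original instance. So (9) holds again, with a smaller $c$.

Now put $v=\psi/T$. Since $L\le w$, we have $eS/T\le erv$. The first alternative in (9) gives $cv\le\log r+\log(ev)$, so $v=O(\log r)$. The second gives $v=O(w/L)$. ∎

*Lower bound in Theorem 2.* Suppose that $T\le\beta_1\psi L/w$ along a subsequence, where $0<\beta_1<\beta$. Choose $\beta_2\in(\beta_1,\beta)$. The function $T\log(eS/T)$ increases for $T\le S$, and $L/w\to0$. Hence
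$$T\log\frac{eS}T\le\frac{\beta_1\psi L}w\log\frac{er}{\beta_1}=(\lambda\beta_1+o(1))\psi.$$
We have $\lambda\beta_1\le\alpha(\beta)<\alpha(\beta_2)$. So the first alternative of Corollary 10 fails for $\beta_2$ and small $\varepsilon$. The second fails because $\beta_1<\beta_2$ and $L\to\infty$. ∎

### B. Inner-product similarity: upper bounds

The first scheme guesses the intersection from short tags and verifies the guess with a precomputed checksum.

Let $u$ be an integer with $1\le u\le w/\log w$. Independently assign to each coordinate one of $G=\lceil\psi/u\rceil$ groups, a *short tag* in $[u^3]$, and a *long tag* of $\lceil\log(100\psi^2)\rceil$ bits. A group is *light* for $a$ if it contains at most $2u$ ones of $a$.

The sketch of $a$ stores all its long tags, sorted by group, with a count and an offset for each group. For each light group it also stores the list of short tags, which takes $O(1)$ words. Finally, for every subset of the ones in a light group, it stores the XOR of their long tags. The total size is at most $C_24^u\psi$ words, for an absolute constant $C_2$.

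> **Algorithm 1: exact inner product.** For each group:
> 1. If the group is light for both vectors, read both lists of short tags. Let $I_a$ be the ones of $a$ in the group whose short tag occurs in the list of $b$. Define $I_b$ symmetrically.
> 2. Read the XORs stored for $I_a$ and $I_b$. If they agree, count $|I_a|$.
> 3. If they differ, or the group is not light for both vectors, read all its long tags and count the matching pairs.
>
> Return the total.

**Lemma 11.** *Algorithm 1 is correct with probability at least $0.98$ and makes $O(G)$ reads in expectation.*

*Proof.* Both $I_a$ and $I_b$ contain the common ones in the group. If $I_a=I_b$, they consist of exactly these ones. So an error requires unequal sets with equal XORs, or distinct coordinates of $a$ and $b$ with equal long tags. Each event has total probability at most $0.01$.

The number $k$ of ones of a vector in a group has mean $\mu\le u$ and variance at most $u$. If $k>2u$, then $k\le2(k-\mu)^2/u$. Hence $\mathbb E[k\mathbf 1_{k>2u}]\le2$, and the non-light case costs $O(1)$ expected reads per group.

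If the group is light for both vectors, $I_a\ne I_b$ requires a short-tag collision among at most $4u$ coordinates. This has probability at most $8/u$ and costs $O(u)$ reads. ∎

*Upper bound in Theorem 1.* Let $C_3=\max\{4,2C_2\}$. If $\log r\le C_3w/L$, use the baseline (2). Otherwise take $u=\lfloor(\log r)/4\rfloor\ge1$. Then $C_2w/L\le\frac12\log r\le\sqrt r$, so
$$C_24^u\psi\le C_2\sqrt r\,\psi\le S.$$
Stop Algorithm 1 after ten times the bound on its expected cost. It succeeds with probability at least $0.88$ and makes $O(1+\psi/\log r)$ reads. ∎

The second scheme stores a word only for the sets in a covering code. The two sketches will generally use different supersets of the guessed intersection. We therefore store cosets of a linear code, which can be restricted to any common subset.

*Upper bound in Theorem 2.* For $\lambda=0$, use (2). For $\lambda>0$, fix $\gamma\in(\beta,1)$, so that $\alpha(\gamma)<\lambda\gamma$, and fix $\varepsilon>0$. Put
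$$\ell=\lceil L\rceil,\qquad n=\Big\lfloor\frac w{(\gamma+3\varepsilon)\ell}\Big\rfloor,\qquad G=\Big\lceil\frac{(1+\varepsilon)\psi}n\Big\rceil,\qquad P=Gn2^{\lceil\sqrt L\rceil}.$$
Then $n\to\infty$ and $n=o(\psi)$. Let $F$ be the field with $2^\ell$ elements.

We use a BinSketch of dimension $N=P2^\ell$. View each position as a *slot* in $[P]$ together with a *tag* in $F$, and divide the slots into $G$ equal blocks. Since $N\ge2^{\sqrt L}\psi^2/\Delta^2$, the estimate of Lemma 5 fails with probability $o(1)$. It remains to compute $|a_s|$, $|b_s|$ and $\mathrm{IP}(a_s,b_s)$.

Independently of $\pi$, give each slot $t$ an independent uniform vector $h_t\in F^n$. For a set $I$ of slots and $0\le k\le n$, let $\Gamma_{I,k}:F^k\to F^I$ be the matrix whose row $t$ consists of the first $k$ entries of $h_t$. For a slot $t$ occupied by $a_s$, let $v^a_t$ be its smallest tag in a fixed ordering of $F$.

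**The sketch.** The sketch of $a$ has three parts.

- The *header* gives the number of ones of $a_s$ in every slot. It also lists all tags in slots that hold more than one, up to a limit of $\psi/L$ tags.
- The *array* lists the values $v^a_t$ in slot order.
- The *table* has a word for each block, each $I\in\mathcal I$ from Lemma 6, and each $k\in\{0,\dots,n\}$. If the block has at most $n$ occupied slots, number them in order and regard $I$ as a set of such slots, ignoring unused numbers. The word names the coset $v^a_I+\operatorname{Im}\Gamma_{I,k}$, provided that $\Gamma_{I,k}$ is injective and $(|I|-k)\ell\le w$.

> **Algorithm 2: inner product of two BinSketches.** Read both headers. For each block, let $J$ be the set of its slots occupied in both sketches, and recover $e=v^a_J-v^b_J$ as follows.
> 1. If either sketch occupies more than $n$ slots of the block, go to step 4.
> 2. Put $k=\max\{0,|J|-\lceil2\varepsilon n\rceil\}$. Use Lemma 6 to choose supersets $I_a$ and $I_b$ of $J$, one in each sketch. Read the words for $(I_a,k)$ and $(I_b,k)$.
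> 3. Restrict both cosets to $J$ and subtract, obtaining $e+\operatorname{Im}\Gamma_{J,k}$. If this coset contains a vector with at most $\varepsilon n$ nonzero entries, take it as $e$ and finish the block.
> 4. Otherwise read the block's part of both arrays.

**Correctness.** The expected number of ones that share a slot with another is at most $\psi^2/P\le\psi2^{-\sqrt L}$. So the headers are complete with probability $1-o(1)$. They give $|a_s|$ and $|b_s|$.

The headers and the vectors $e$ also determine $\mathrm{IP}(a_s,b_s)$. If a slot $t\in J$ has a single tag on each side, these tags agree exactly when $e_t=0$. If one side has several tags, its header lists them, and $e_t$ reveals the smallest tag on the other side. Any further tags on that side are in its own header.

In step 2 we have $|I_a|-k\le\gamma n+\lceil2\varepsilon n\rceil\le w/\ell$, and likewise for $I_b$. Condition on $\pi$, which fixes $J$, $k$ and $e$. For each nonzero $f\in F^k$, the vector $\Gamma_{J,k}f$ is uniform in $F^J$. Consider the event that, for some nonzero $f$, this vector equals $0$ or $e'-e$, where $e'$ has at most $\varepsilon n$ nonzero entries. The event is impossible if $k=0$. Otherwise its probability is at most
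$$2^{\ell(k-|J|)}\big(1+2^n2^{\varepsilon n\ell}\big)\le2^{n+1-\varepsilon n\ell}=2^{-\Omega(w)}=o(1/\psi).$$
So with probability $1-o(1)$ it occurs in no block. Then $\Gamma_{J,k}$ is injective, hence so are $\Gamma_{I_a,k}$ and $\Gamma_{I_b,k}$, and the required words are present. Moreover, step 3 can accept only the true $e$.

**Reads.** A header has at most $\log\binom{P+\psi}\psi+O(\psi)=O(\psi\sqrt L)$ bits. It therefore costs $o(\psi L/w)$ reads. Step 2 reads one word per block from each sketch.

The number of ones of a vector mapped to a block is binomial with mean at most $n/(1+\varepsilon)$. It exceeds $n$ with probability $o(1)$. An entry $e_t\ne0$ requires distinct coordinates of $a$ and $b$ mapped to slot $t$. The expected number of such entries in a block is at most $\psi^2/(PG)\le n2^{-\sqrt L}$. So a given block reaches step 4 with probability $o(1)$.

The cost of reading a block's part of an array has second moment $O(1)$, because $n\ell=O(w)$. By Cauchy–Schwarz, step 4 costs $o(G)$ reads in total, in expectation. By Markov's inequality we may cap this cost at $o(G)$, losing probability $o(1)$. Hence
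$$T\le\big((1+\varepsilon)(\gamma+3\varepsilon)+o(1)\big)\frac{\psi L}w.$$

**Size.** The sketch has at most
$$G(n+1)|\mathcal I|+O(\psi L/w)\ \le\ \frac{\psi L}w\,2^{(\alpha(\gamma)/\gamma+o(1))\,w/L}$$
words. This is eventually at most $S$, because $\alpha(\gamma)/\gamma<\lambda$. Letting $\gamma\downarrow\beta$ and $\varepsilon\downarrow0$ completes the proof. ∎

### C. Hamming distance, Jaccard similarity and cosine similarity

**Corollary 12.** *On vectors with exactly $\psi$ ones, Theorems 1 and 2 hold, with $13$ replaced by $17$, for Hamming distance with error $2\Delta$, cosine similarity with error $\Delta/\psi$, and Jaccard similarity with error $\Delta/(2\psi)$.*

*Proof.* All our hard instances have exactly $\psi$ ones. For such vectors,
$$\mathrm{Ham}=2\psi-2\,\mathrm{IP},\qquad\mathrm{Cos}=\frac{\mathrm{IP}}\psi,\qquad\mathrm{JS}=\frac{\mathrm{IP}}{2\psi-\mathrm{IP}}.$$
The first two problems are therefore equivalent to estimating $\mathrm{IP}$ with error $\Delta$.

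On $[0,\psi]$, the derivative of $\mathrm{JS}$ with respect to $\mathrm{IP}$ lies between $1/(2\psi)$ and $2/\psi$. After clipping to the valid range, a Jaccard estimate thus gives $\mathrm{IP}$ with error less than $\Delta$. Conversely, inner-product error less than $\Delta/4$ suffices for Jaccard similarity. Algorithm 1 is exact, and Algorithm 2 attains this error with probability $1-o(1)$. The baseline attains it when $N$ is multiplied by 16, at a cost of $4\psi$ more bits. ∎

## IV. Summary and open questions

We determined how sketch size trades against the number of words read when comparing sparse binary vectors. A compactly stored BinSketch, read in full, is optimal until the space grows exponentially in $w/L$. For long words, the curve $\alpha(\beta)=\lambda\beta$ gives the exact gain beyond that point, and a redundant encoding of BinSketch attains it.

The results are asymptotic, and the upper bounds count only memory reads. They assume shared random hash functions, and step 3 of Algorithm 2 uses exhaustive search. It would be useful to attain the same curve with fast decoding. Two further questions remain open here: the tradeoff for $r>2^{w/\log w}$, and the leading constant when $w=\Theta(\log\psi)$.

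## References

[1] R. Pratap, D. Bera, K. Revanuru. Efficient sketching algorithm for sparse binary data. ICDM 2019. arXiv:1910.04658.

[2] P. Li, A. C. König. b-Bit minwise hashing. WWW 2010.

[3] R. Pagh, M. Stöckel, D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? PODS 2014.

[4] A. Dasgupta, R. Kumar, D. Sivakumar. Sparse and lopsided set disjointness via information theory. RANDOM 2012.

[5] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[6] P. Bille, A. Pagh, R. Pagh. Fast evaluation of union-intersection expressions. ISAAC 2007.

[7] D. Eppstein, M. T. Goodrich, M. Mitzenmacher, M. R. Torres. 2-3 cuckoo filters for faster triangle listing and set intersection. PODS 2017.

[8] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.

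[9] J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff, G. Yaroslavtsev. Beyond set disjointness: the communication complexity of finding the intersection. PODC 2014.

[10] M. Sağlam, G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. FOCS 2013.

[11] D. Huang, S. Pettie, Y. Zhang, Z. Zhang. The communication complexity of set intersection and multiple equality testing. SODA 2020.

[12] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci., 1998.

[13] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. SIAM J. Comput., 2011.

[14] Y. Wang, Y. Yin. Certificates in data structures. ICALP 2014.

[15] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. SIAM J. Comput., 2013.

[16] H. Yu. Strong XOR lemma for communication with bounded rounds. FOCS 2022.

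[17] P. Sawettamalya, H. Yu. Strong XOR lemma for information complexity. arXiv:2411.13015.

[18] P. Sawettamalya, H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396.

[19] H. Wang. Constant-loss round-preserving direct sums for information complexity. arXiv:2610.15377.

[20] A. A. Sherstov. Optimal XOR lemmas for information complexity. arXiv:2611.30432.

[21] K.-Y. Whang, B. T. Vander-Zanden, H. M. Taylor. A linear-time probabilistic counting algorithm for database applications. ACM Trans. Database Syst., 1990.

[22] M. Mitzenmacher. Compressed Bloom filters. IEEE/ACM Trans. Netw., 2002.

[23] J. N. Cooper, R. B. Ellis, A. B. Kahng. Asymmetric binary covering codes. J. Combin. Theory Ser. A, 2002.

[24] J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.

[25] M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with O(1) worst case access time. J. ACM, 1984.

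## Appendix A. Proof of Lemma 5

Let $U$ be a set of size $k\le2\psi$, and put $V=|\pi(U)|$. Its mean is $f(k)=N(1-(1-1/N)^k)$.

For $i\in U$, the variable $V_i=|\pi(U\setminus\{i\})|+1$ does not depend on $\pi(i)$. The difference $V_i-V$ is the indicator that $i$ collides with another element of $U$. The Efron–Stein inequality gives
$$\operatorname{Var}V\le\sum_{i\in U}\mathbb E(V-V_i)^2\le\frac{k^2}N\le\frac{4\psi^2}N.$$

On $\{0,\dots,2\psi\}$, consecutive values of $f$ differ by at least $1-2\psi/N\ge\frac12$. Let $\hat k$ minimize $|f(\hat k)-V|$ over this range. Then
$$|\hat k-k|\le2|f(\hat k)-f(k)|\le4|V-f(k)|.$$
So $\hat k$ has root mean square error at most $8\psi/\sqrt N$.

Apply this to $a$, $b$ and $a\cup b$, noting that $|\pi(a\cup b)|=|a_s|+|b_s|-\mathrm{IP}(a_s,b_s)$. Since $\mathrm{IP}(a,b)=|a|+|b|-|a\cup b|$, the combined estimate has root mean square error at most $24\psi/\sqrt N$. ∎

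## Appendix B. Proof of Lemma 6

Put $t=\lfloor\gamma n\rfloor$. The set $[n]$ serves every $J$ with $|J|\ge n-t$. For $j<n-t$, a uniform $(j+t)$-subset of $[n]$ contains a given $j$-set with probability
$$\frac{\binom{n-j}t}{\binom n{j+t}}=\frac{\binom{n+t}t}{\binom{n+t}{j+t}}\ \ge\ p:=2^{-(n+t)}\binom{n+t}t.$$
Take $\lceil n/p\rceil$ independent such subsets. They miss some $j$-set with probability at most $2^ne^{-n}<1$, so some choice covers every $j$-set.

The union of these choices over all $j$, together with $[n]$, has at most $1+n\lceil n/p\rceil$ members. By Stirling's formula, $1/p=2^{\alpha(\gamma)n+O(\log n)}$. ∎
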